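# Parallel incomplete factorizations that match overlapping Schwarz methods for M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a nonsingular M-matrix whose unknowns are covered by subdomains, each unknown lying in at most $s$ of them. We prove that the subdomains can be shrunk, in a way that depends on $A$, so that a parallel incomplete LU factorization converges as fast, up to a factor $1+s^4$, as the restricted and the damped additive Schwarz iterations with exact solves on the original subdomains. The factorization discards only the entries forbidden by Notay's conditions for parallel implementation. It is applied with one or two exchanges between neighbours, depending on the ordering.

For symmetric $A$, the version with two exchanges is spectrally equivalent to additive Schwarz, with constants depending only on $s$. Both versions then attain, up to a factor $15s^5$, the condition number of two-level additive Schwarz with any coarse space. In the symmetric case, nearly linear fill suffices at the price of larger constants. Examples show that the shrinking must depend on $A$, and that the equivalence fails for general positive definite matrices.

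**Keywords:** incomplete factorization, Schwarz methods, M-matrices, parallel computing.

**AMS classification:** 65F08, 65F10, 65N55.

## 1 Introduction

There are two classical ways to precondition a system whose unknowns are spread over several processors. One may solve a problem on each subdomain and add the results, as Schwarz methods do. One may also factorize the global matrix and discard the entries that would make the triangular solves sequential.

Notay [13] gave conditions on the pattern of the factors under which the second approach needs only local computations and sums over replicated unknowns. He expected that enforcing these conditions would do little harm to convergence. He also observed that one of his formulas has the same shape as additive Schwarz, and suggested bringing overlap and coarse corrections to incomplete factorizations [13, Section 4]. The resemblance he found concerns implementation. Here we ask whether the two families also converge alike.

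Their theories have developed separately. Incomplete factorizations of M-matrices exist and converge for every pattern [12], but their quality is sensitive to the ordering [6]. Patterns based on the hierarchy of interfaces are used in [9], and factorizations with pseudo-overlap are analysed in [11]. For Schwarz methods there are algebraic comparison theorems for M-matrices [8], mesh independent bounds [5], and coarse spaces that handle arbitrary coefficients [14]; see [4] for a recent survey. Restricted additive Schwarz [2] saves one exchange but is not symmetric; a symmetric variant is analysed for elliptic problems in [1]. We know of no earlier result showing that a parallel incomplete factorization keeps up with Schwarz uniformly in the matrix.

We prove this for every nonsingular M-matrix, symmetric or not, and every decomposition. No mesh is involved, and the constants depend only on the largest number of copies of an unknown. The factorization is the ordinary unmodified one, with all the fill that Notay's conditions permit. What has to be chosen is which copies of each unknown to keep. The result is asymptotic in nature: we have not optimized the constants, and we make no claim about running times.

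Section 2 describes the methods, the main theorem and the construction. The proof is in Section 3. Section 4 treats coarse corrections, other local iterations and two counterexamples. Section 5 shows how to find the decomposition by local computations and, for symmetric matrices, how to make the factors sparse.

## 2 Parallel factorizations and Schwarz methods

Throughout, $A$ is a nonsingular $n\times n$ M-matrix. The subdomains $\Omega_1,\dots,\Omega_N$ cover the node set $[1,n]$, and each node lies in at most $s$ of them. The symbols $\le$, $\max$, $\min$ and $(\cdot)_+$ act componentwise, $\preceq$ is the order of quadratic forms, $e=(1,\dots,1)^t$, and $\|\cdot\|$ is the maximum norm.

### Schwarz methods

Let $E_p\ge0$ be the inverse of the principal submatrix of $A$ on $\Omega_p$, extended by zero. Put

$$M=\sum_pE_p,\qquad H_p=I-E_pA .$$

Writing them in block form shows that $H_p\ge0$ and $I-AE_p\ge0$. For symmetric $A$, the additive Schwarz preconditioner is $B_S=M^{-1}$.

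By a *Schwarz iteration* we mean an iteration matrix

$$T=I-\sum_p\Theta_pE_pA=\Big(I-\sum_p\Theta_p\Big)+\sum_p\Theta_pH_p , \tag{2.1}$$

where the $\Theta_p\ge0$ are diagonal, $\Theta_p$ vanishes outside $\Omega_p$, and $\sum_p\Theta_p$ has its diagonal entries in $(0,1]$. This includes restricted additive Schwarz with any nonnegative partition of unity, and the damped additive iteration $T_S=I-MA/s$. We have $T\ge0$. Also $\rho(T)<1$, because $Ty<y$ for $y=A^{-1}e$.

### Parallel factorizations

Let $(P_p)_{p=1,\dots,N}$ be a covering of $[1,n]$, where $P_p$ is the set of nodes kept on processor $p$. Write $\pi(i)=\{p: i\in P_p\}$. Two nodes $i,j$ are *nested* if one of $\pi(i),\pi(j)$ contains the other.

We use two orderings. In the *$\ell$ ordering*, node $i$ has level $\#\pi(i)$, so that interface nodes come last. In the *$f$ ordering*, it has level $s+1-\#\pi(i)$, so that they come first. Nodes are numbered by increasing level, and arbitrarily within a level.

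The *parallel factorization* $B=LD^{-1}U$ is the incomplete LU factorization which keeps exactly the nested positions. Explicitly, consider the number

$$a_{ij}-\sum_{k<\min(i,j)}\frac{\ell_{ik}u_{kj}}{d_k}. \tag{2.2}$$

If $i,j$ are nested, it defines $\ell_{ij}$ for $i\ge j$ and $u_{ij}$ for $i\le j$, with $d_i=\ell_{ii}=u_{ii}$. Otherwise it is discarded, and we call it $-r_{ij}$. With $r_{ij}=0$ at nested positions, $B=A+R$.

By [12], $L$ and $U$ are M-matrices, $R\ge0$, and $T_B=B^{-1}R\ge0$ has spectral radius less than one. Induction on (2.2) also shows that the pivots are no smaller, and the off-diagonal entries no larger in modulus, than in the complete factorization with the same ordering.

The two orderings satisfy conditions (2.10) and (2.12) of [13], respectively. Let $\mathcal L$ copy a vector to the processors, so that $\Sigma=\mathcal L\mathcal L^t$ is the exchange which sums the copies of each node. Let hats denote restrictions to the processors, and let $\Delta$ divide by the number of copies. It is proved in [13] that

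$$\mathcal LB^{-1}\mathcal L^t=\begin{cases}\hat U^{-1}\hat D\,\Sigma\,\hat L^{-1}&(\ell\text{ ordering}),\\ \Sigma\,\hat U^{-1}\hat D\Delta\hat L^{-1}\,\Sigma&(f\text{ ordering}).\end{cases} \tag{2.3}$$

**Main Theorem.** *For every nonsingular M-matrix $A$ and every decomposition $(\Omega_p)$ as above, there is a covering with $P_p\subset\Omega_p$ that has the following properties.*

1. *For both orderings and every Schwarz iteration $T$,*
$$1-\rho(T_B)\ \ge\ \frac{1-\rho(T)}{1+s^4}.$$
2. *If $A$ is symmetric, then $\tfrac12A\preceq B\preceq5s^5B_S$ for both orderings.*
3. *Conversely, for the $f$ ordering, $1-\rho(T_B)\le s\,(1-\rho(T_S))$. If $A$ is symmetric, then also $\tfrac12B_S\preceq B$.*

### The construction

Vectors $\psi_1,\dots,\psi_N\ge0$ are *cut-off functions with ratio $\gamma$* if $\psi_p$ vanishes outside $\Omega_p$ and

$$e\le\max_p\psi_p\le\gamma e .$$

They determine a covering by the *largest gap rule*. At node $i$, sort the values $\psi_p(i)$ with $i\in\Omega_p$ in decreasing order, and append $0$. Cut this list at a largest gap, and let $\pi(i)$ consist of the indices above the cut. There are at most $s$ gaps, and their sum is at least $1$. Hence $\pi(i)\neq\emptyset$, $P_p\subset\Omega_p$, and

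$$\psi_p(i)-\psi_q(i)\ge1/s\qquad\text{for all }p\in\pi(i),\ q\notin\pi(i). \tag{2.4}$$

This rule is borrowed from dimension theory, where it refines a cover through the barycentric subdivision of its nerve.

We shall take $\psi_p=E_pw$, with one vector $w\ge0$ for all subdomains. If these are cut-off functions with ratio $\gamma$, we call $w$ a *charge with ratio $\gamma$*. Local solutions with a common right-hand side also occur in energy minimizing coarse bases [15], where their sum is prescribed instead of their maximum.

**Remark 1.** With the $f$ ordering, $B^{-1}$ is a sum of matrices supported on the $\Omega_p$, so it needs no more communication than additive Schwarz. With the $\ell$ ordering, the preconditioning step needs a single exchange. In the latter case the product by $A$ needs an exchange of its own if two coupled nodes are left without a common processor. Section 4 gives a situation where this cannot happen.

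**Remark 2.** Choose $x>0$ with $Ax\ge0$, for instance $x=A^{-1}e$, and let $X=\operatorname{diag}(x)$. Replacing $A$ by $XAX$ changes the iteration matrices by a similarity and the preconditioners by a congruence. We may therefore assume

$$Ae\ge0 , \tag{2.5}$$

and we do so from now on. For the original matrix, $\|\cdot\|$ is then a weighted maximum norm.

Under (2.5), $T_B$ and all Schwarz iterations satisfy $Te\le e$. We measure them by the accumulated error

$$\tau(T)=\sum_{k\ge0}T^ke=(I-T)^{-1}e .$$

The least $k$ with $\|T^k\|\le\frac12$ lies between $\frac12\|\tau(T)\|$ and $2\|\tau(T)\|$. The first bound follows by summing the series in blocks of length $k$, and the second from $(k+1)T^ke\le\tau(T)$. Since $T\tau=\tau-e$, we also have

$$\rho(T)\le1-1/\|\tau(T)\| . \tag{2.6}$$

## 3 Theoretical results

We first bound the discarded entries in terms of arbitrary cut-off functions (Theorem 1). We then construct a charge with ratio $1$ (Lemma 4), and show that the quantities in this bound also limit the speed of the Schwarz methods (Theorem 2). Theorem 3 gives the converse.

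We repeatedly use the maximum principle: if $y\ge0$ on a set of nodes and $Ay\ge0$ on its complement, then $y\ge0$. For a symmetric matrix $S$ with nonpositive off-diagonal entries, we use

$$y^tSy=\sum_{i<j}|s_{ij}|(y_i-y_j)^2+\sum_i(Se)_i\,y_i^2 . \tag{3.1}$$

**Lemma 1.** *Let the covering be given by the largest gap rule. If $i,j$ are not nested, then for every vector $u$,*

$$(|u_i|+|u_j|)^2\le2s^2\sum_p\big(\psi_p(i)u_i-\psi_p(j)u_j\big)^2 .$$

*Proof.* Replacing $u$ by $|u|$ does not increase the right-hand side, so let $u\ge0$. Choose $p\in\pi(i)\setminus\pi(j)$ and $q\in\pi(j)\setminus\pi(i)$. By (2.4),

$$\frac{u_i+u_j}{s}\le\big(\psi_p(i)u_i-\psi_p(j)u_j\big)-\big(\psi_q(i)u_i-\psi_q(j)u_j\big).$$

Square this and use $(a-b)^2\le2a^2+2b^2$. □

For $1\le t\le s$, let $C_t$ be the set of nodes of level at least $t$. Let $S_t$ be the exact Schur complement of $A$ on $C_t$. It is an M-matrix, and $S_t^{-1}$ is the principal submatrix of $A^{-1}$ on $C_t$.

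**Lemma 2.** *If $i,j$ are not nested and $t$ is the smaller of their levels, then $r_{ij}\le|(S_t)_{ij}|$.*

*Proof.* Say that $i$ has level $t$; the other case is the same. A pivot $k$ contributes to (2.2) only if it precedes $i$ and $j$ and is nested with both. If it had level $t$, then $\pi(k)=\pi(i)$, and $i,j$ would be nested. Hence

$$r_{ij}=-a_{ij}+\sum_{k\notin C_t}\frac{\ell_{ik}u_{kj}}{d_k}.$$

The same expression formed with the complete factors equals $-(S_t)_{ij}$, and each of its terms is at least as large. □

For a vector $\psi$, define

$$g_t(\psi)_i=\sum_{j\in C_t}|(S_t)_{ij}|\,(\psi_i-\psi_j)^2\quad(i\in C_t),\qquad g_t(\psi)_i=0\quad(i\notin C_t).$$

The next lemma is a matrix form of the standard bound on the quadratic variation of a bounded function along a Markov chain.

**Lemma 3.** *We have $S_te\ge0$. If $0\le\psi\le\gamma e$, then*

$$A^{-1}g_t(\psi)\le2\gamma A^{-1}(A\psi)_+ .$$

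*Proof.* Write $C,S,g$ for $C_t,S_t,g_t(\psi)$, and let $F$ be the complement of $C$. For every vector $y$,

$$Sy_C=(Ay)_C-A_{CF}A_{FF}^{-1}(Ay)_F .$$

The right-hand side is a nonnegative matrix applied to $Ay$. Therefore $Se\ge0$. For $v=A^{-1}(A\psi)_+$ we likewise get $Sv_C\ge0$ and $S\psi_C\le Sv_C$.

Let $\psi^2$ be the componentwise square. For $i\in C$, expansion gives

$$g_i+(Se)_i\psi_i^2=2\psi_i(S\psi_C)_i-(S\psi_C^2)_i .$$

Thus $g_C\le2\gamma Sv_C-S\psi_C^2$. Multiplying by $S^{-1}\ge0$ gives $A^{-1}g\le2\gamma v$ on $C$. On $F$ we have $A(2\gamma v-A^{-1}g)=2\gamma(A\psi)_+\ge0$. The maximum principle extends the inequality to all nodes. □

**Theorem 1.** *Let the covering be obtained by the largest gap rule from cut-off functions with ratio $\gamma$. For both orderings,*

$$\tau(T_B)\le e+\gamma s^3A^{-1}\sum_p(A\psi_p)_+ . \tag{3.2}$$

*If $A$ is symmetric and $\Psi_p=\operatorname{diag}(\psi_p)$, then*

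$$\tfrac12A\preceq B\preceq A+s^3\sum_p\Psi_pA\Psi_p . \tag{3.3}$$

*Proof.* First,

$$\tau(T_B)=A^{-1}Be=e+A^{-1}Re . \tag{3.4}$$

Lemma 1 with $u=e$ and Lemma 2 give

$$Re\le\frac{s^2}{2}\sum_{t=1}^s\sum_pg_t(\psi_p).$$

Now Lemma 3 yields (3.2).

Let $A$ be symmetric. Then $B$ is positive definite, and $\rho(I-B^{-1}A)<1$ gives $A\preceq2B$. Since $2u_iu_j\le\frac12(|u_i|+|u_j|)^2$, Lemmas 1 and 2 give

$$u^tRu\le s^2\sum_{t=1}^s\sum_p\ \sum_{\substack{i<j\\ i,j\in C_t}}|(S_t)_{ij}|\big(\psi_p(i)u_i-\psi_p(j)u_j\big)^2 .$$

By (3.1) and $S_te\ge0$, the innermost sum is at most the $S_t$-energy of the restriction of $\Psi_pu$ to $C_t$. By the minimum property of Schur complements, this is at most $u^t\Psi_pA\Psi_pu$. □

To construct a charge, we introduce the nonlinear map

$$\mathcal Ty=\min_pH_py=y-\max_pE_pAy .$$

It applies the largest subdomain correction available at each node. The equation below is of the kind used in dynamic programming for optimal switching.

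**Lemma 4.** *Let $y>0$ satisfy $Ay\ge0$, and let $r>\rho(T)$ for some Schwarz iteration $T$. Then there is $v>0$ with*

$$Av\ge0,\qquad v=y+r^{-1}\mathcal Tv .$$

*In particular, there is a charge with ratio $1$.*

*Proof.* The map $\mathcal T$ is continuous, and it is monotone because $H_p\ge0$. Suppose $Az\ge0$. Then $AH_pz=(I-AE_p)Az\ge0$. If $p$ attains the minimum at node $i$, the signs of the off-diagonal entries give $(A\mathcal Tz)_i\ge(AH_pz)_i$. Hence $A\mathcal Tz\ge0$. Moreover $\mathcal Tz\le Tz$ by (2.1), since $E_pAz\ge0$ and $\sum_p\Theta_p\le I$.

Set $v^{(0)}=0$ and $v^{(k+1)}=y+r^{-1}\mathcal Tv^{(k)}$. By induction this sequence increases, satisfies $Av^{(k)}\ge0$, and is bounded by $(I-T/r)^{-1}y$. Its limit is the required $v$.

For $y=e$ and $r=1$, the vector $w=Av\ge0$ satisfies $\max_pE_pw=v-\mathcal Tv=e$. □

**Theorem 2.** *Let the covering be obtained from a charge $w$ with ratio $\gamma$. For both orderings and every Schwarz iteration $T$, we have componentwise*

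$$\tau(T_B)\le(1+\gamma^2s^4)\,\tau(T). \tag{3.5}$$

*If $A$ is symmetric, then $B\preceq5\gamma^2s^5B_S$.*

*Proof.* The vector $A\psi_p$ equals $w$ on $\Omega_p$ and is nonpositive elsewhere. So $\sum_p(A\psi_p)_+\le sw$. With $v=A^{-1}w$, inequality (3.2) gives $\tau(T_B)\le e+\gamma s^4v$. On the other hand,

$$(I-T)v=\sum_p\Theta_p\psi_p\le\gamma e,$$

so that $v\le\gamma\tau(T)$. Since $e\le\tau(T)$, (3.5) follows.

Let $A$ be symmetric and $W=\operatorname{diag}(w)$. Substituting $2u_iu_j=u_i^2+u_j^2-(u_i-u_j)^2$ gives the ground state identity

$$u^t\Psi_pA\Psi_pu=\sum_{i<j}|a_{ij}|\psi_p(i)\psi_p(j)(u_i-u_j)^2+\sum_i\psi_p(i)(A\psi_p)_i\,u_i^2 .$$

Summing over $p$, we obtain

$$\sum_p\Psi_pA\Psi_p\preceq s\gamma^2A+s\gamma W . \tag{3.6}$$

Recall the standard formula

$$u^tB_Su=\min\Big\{\sum_pu_p^tAu_p:\ u=\sum_pu_p,\ \operatorname{supp}u_p\subset\Omega_p\Big\}.$$

For any such decomposition, each term of (3.1) involves at most $2s$ of the $u_p$. The Cauchy–Schwarz inequality then gives $A\preceq2sB_S$.

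The nonnegative matrix $E_pW$ has row sums at most $\gamma$, and hence spectral radius at most $\gamma$. So $u_p^tWu_p\le\gamma\,u_p^tAu_p$. Together with $u^tWu\le s\sum_pu_p^tWu_p$, this gives $W\preceq s\gamma B_S$. By (3.6),

$$A\preceq2sB_S,\qquad\sum_p\Psi_pA\Psi_p\preceq3\gamma^2s^2B_S . \tag{3.7}$$

Insert these bounds in (3.3). □

**Theorem 3.** *For any covering with $P_p\subset\Omega_p$ and the $f$ ordering,*

$$1-\rho(T_B)\le s\,(1-\rho(T_S)).$$

*If $A$ is symmetric, then $B^{-1}\preceq2M$.*

*Proof.* If $k$ precedes $j$ and is nested with it, then $\pi(k)\supset\pi(j)$. So for $j\in P_p$, column $j$ of $U$ and row $j$ of $L$ are supported in $P_p$. Writing $e_j$ for the $j$th unit vector, it follows that

$$G_p=\sum_{j\in P_p}(U^{-1}e_j)\,d_j\,(e_j^tL^{-1})$$

is the inverse of the principal submatrix of $B$ on $P_p$, extended by zero. The same sum over all $j$ is $B^{-1}$. The terms are nonnegative, so $B^{-1}\le\sum_pG_p$. In the symmetric case they are positive semidefinite, so also $B^{-1}\preceq\sum_pG_p$.

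Let $E_p'$ be the inverse of the principal submatrix of $A$ on $P_p$, extended by zero. In the symmetric case, $A\preceq2B$ gives $G_p\preceq2E_p'\preceq2E_p$, which proves the second assertion. In general, $E_p'-G_p=E_p'RG_p\ge0$ and $E_p'\le E_p$. Hence $B^{-1}\le M$.

Take $r\in(\rho(T_B),1)$, and put $b=(I-RB^{-1}/r)^{-1}e>0$ and $y=A^{-1}b>0$. Then $T_By=A^{-1}RB^{-1}b\le ry$. Consequently

$$MAy\ge B^{-1}b=y-T_By\ge(1-r)y .$$

As $T_S\ge0$, this gives $\rho(T_S)\le1-(1-r)/s$. Let $r$ decrease to $\rho(T_B)$. □

**Proof of the Main Theorem.** Let $\rho_*$ be the infimum of $\rho(T)$ over all Schwarz iterations, and let $r\in(\rho_*,1)$. Lemma 4 gives $x>0$ with $Ax\ge0$ and $\mathcal Tx\le rx$.

At each node $i$, choose an index $p$ that minimizes $(H_px)_i$. This value is less than $x_i$, so $i\in\Omega_p$. Giving weight $1$ to the chosen index defines a Schwarz iteration $T$ with $Tx=\mathcal Tx\le rx$.

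Rescale by $x$ as in Remark 2, so that $\tau(T)\le e/(1-r)$. Take a charge with ratio $1$ for the rescaled matrix. By (3.5) and (2.6), its covering satisfies

$$1-\rho(T_B)\ge\frac{1-r}{1+s^4}$$

for both orderings. It satisfies assertions 2 and 3 by Theorems 1–3. There are only finitely many coverings, so one of them occurs for a sequence of values $r$ decreasing to $\rho_*$. That covering also satisfies assertion 1. □

## 4 Applications

### Coarse corrections

Let $A$ be symmetric and $Q=V(V^tAV)^{-1}V^t$, where $V$ has full column rank. We also allow $Q=0$. Write $\kappa$ for the ratio of the extreme eigenvalues.

**Corollary 1.** *For the covering of the Main Theorem, both orderings and every $V$,*

$$\kappa\big((B^{-1}+Q)A\big)\le15s^5\,\kappa\big((M+Q)A\big).$$

*Proof.* We have $(M+Q)/(5s^5)\preceq B^{-1}+Q\preceq3A^{-1}$, and the largest eigenvalue of $(M+Q)A$ is at least $1$. □

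So whenever the discretization gives a symmetric M-matrix, the bounds for two-level additive Schwarz hold, up to this factor, for a parallel incomplete Cholesky factorization with the same coarse space. This includes the mesh independent bound of [5] and the coefficient independent bounds of [14].

Theorem 1 also accepts geometric cut-off functions. Suppose that every node has distance at least $\delta>s$, in the graph of $A$, from the complement of some $\Omega_p$. Take

$$\psi_p(i)=\min\big(1,\operatorname{dist}(i,\Omega_p^c)/\delta\big).$$

Across an edge, $\psi_p-\psi_q$ changes by less than $2/s$. By (2.4), coupled nodes are therefore nested. No entry of $A$ is discarded, and the product by $A$ is local in the sense of [13]. With the $\ell$ ordering, a conjugate gradient step then needs one exchange between neighbours, as it does without preconditioning.

For these functions, (3.3) gives $\kappa((B^{-1}+Q)A)\le3s^3C_0$, provided every $u$ can be written as $u_0+z$ with $u_0$ in the range of $V$ and

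$$u_0^tAu_0+z^tAz+\sum_pz^t\Psi_pA\Psi_pz\le C_0\,u^tAu .$$

This is the customary partition of unity estimate of Schwarz theory.

### Other local iterations

Call the decomposition *conformal* if every set of nodes in which each pair shares a subdomain lies in a single subdomain. Tensor products of coverings by intervals are conformal. For such decompositions, the factorization also keeps up with arbitrary local approximate inverses that contract the maximum norm. Neither symmetry nor a sign condition is imposed on them.

**Theorem 4.** *Assume (2.5), and let the decomposition be conformal. There is a covering with $P_p\subset\Omega_p$ that has the following property. Let $K$ be any matrix with $k_{ij}=0$ whenever $i,j$ share no subdomain. If $\|I-KA\|\le1-\varepsilon$ with $\varepsilon>0$, then for both orderings*

$$\|\tau(T_B)\|\le9\cdot4^ss^3/\varepsilon .$$

*Proof.* For $J\subset[1,N]$, let $X_J$ be the set of nodes that lie only in subdomains with index in $J$, and let $Y_J=X_{J^c}$. Define $\varphi_J$ by $\varphi_J=1$ on $X_J$, $\varphi_J=0$ on $Y_J$, and $A\varphi_J=0$ elsewhere. Then $0\le\varphi_J\le e$. Also $A\varphi_J$ is nonnegative on $X_J$ and nonpositive on $Y_J$.

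Put $u=A^{-1}(A\varphi_J)_+$. No subdomain meets both $X_J$ and $Y_J$, so $KAu$ vanishes on $Y_J$. Hence $u\le(1-\varepsilon)\|u\|$ on $Y_J$. Off $Y_J$ we have $A(u-\varphi_J)=0$. The maximum principle gives $u-\varphi_J\le(1-\varepsilon)\|u\|e$ everywhere, and therefore

$$\|A^{-1}(A\varphi_J)_+\|\le1/\varepsilon . \tag{4.1}$$

Define a pseudometric by

$$d(i,j)^2=2^{-N}\sum_J\big(\varphi_J(i)-\varphi_J(j)\big)^2,$$

and let $r=2^{-s-1}$. If $i,j$ share no subdomain, then $i\in X_J$ and $j\in Y_J$ for a fraction at least $4^{-s}$ of the sets $J$. So $d(i,j)\ge2r$. By conformality, every open ball of radius $r$ lies in one subdomain. Thus $\psi_p(i)=\min(1,d(i,\Omega_p^c)/r)$ defines cut-off functions with ratio $1$. They do not depend on $K$.

Apply the largest gap rule. By (2.4), nodes that are not nested satisfy $d(i,j)\ge r/s$. Lemma 2 gives

$$Re\le\frac{s^2}{r^2}\sum_{t=1}^s2^{-N}\sum_Jg_t(\varphi_J).$$

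By Lemma 3 and (4.1), $\|A^{-1}Re\|\le8\cdot4^ss^3/\varepsilon$. Conclude with (3.4) and $\varepsilon\le1$. □

### Two counterexamples

**Example 1: the covering must depend on the matrix.** Let $n=4$ and $\Omega_p=\{p,p+1\}$, with indices modulo $4$. Fix any covering with $P_p\subset\Omega_p$. If $i$ and $i+1$ are nested, then one of $\pi(i),\pi(i+1)$ equals $\{i\}$. If this held for all $i$, the four sets $\pi(i)$ would be distinct singletons, which are not nested. So some pair $i,i+1$ is not nested.

Take $A=I+\lambda(e_i-e_{i+1})(e_i-e_{i+1})^t$ with $\lambda>0$. Then $B$ is the diagonal of $A$, and $\kappa(B^{-1}A)=1+2\lambda$. But $A^{-1}=E_i+E_{i+2}\preceq M\preceq4A^{-1}$, so $\kappa(MA)\le4$.

**Example 2: positive definiteness is not enough.** Let the nodes be the six edges of the complete graph on four vertices, and let $\Omega_p$ consist of the three edges at vertex $p$. Thus $s=2$. Let $y_p$ be the indicator vector of $\Omega_p$. The $y_p$ span a space $\mathcal V$ of dimension four, and the only vectors of $\mathcal V$ supported in $\Omega_p$ are the multiples of $y_p$.

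Put $A=I+\lambda\Pi$, where $\Pi$ is the orthogonal projector onto $\mathcal V^\perp$. Then $\kappa(MA)$ stays bounded as $\lambda\to\infty$. To obtain a stable decomposition of a vector, expand its component in $\mathcal V$ in the $y_p$, and split the remainder by nodes.

Any positive definite factorization with the $f$ pattern has $B^{-1}=ZZ^t$, where $Z$ is nonsingular and upper triangular in some ordering, and each column is supported in a subdomain. We show that $\kappa(ZZ^tA)\to\infty$, however the ordering and the entries of $Z$ are chosen.

Suppose not. After scaling, $A^{-1}\preceq ZZ^t\preceq CA^{-1}$ along a sequence $\lambda\to\infty$. Pass to a subsequence on which the ordering and the supporting subdomains are fixed and $Z$ converges. The limit has range $\mathcal V$, so each $y_p$ occurs among its columns, up to a nonzero factor. The corresponding column of $Z$ eventually has support exactly $\Omega_p$, so its index is the last node of $\Omega_p$. But the last of all six nodes is last in two subdomains. This is a contradiction.

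## 5 Parallel computation of the covering and of sparse factors

The charge of Lemma 4 solves a global equation. A charge with bounded ratio can be obtained from local problems alone.

Partition the nodes into cores $\omega_p\subset\Omega_p$. Colour the cores with $c$ colours, so that no subdomain meets two cores of the same colour.

**Theorem 5.** *A charge with ratio $sc$ can be found in $c$ successive stages. Each stage consists of independent linear complementarity problems, one on each core of a given colour.*

*Proof.* At stage $k$, find $w^{(k)}\ge0$, supported on the cores of colour $k$, such that

$$M(w^{(1)}+\dots+w^{(k)})\ge e$$

on these cores, with equality wherever $w^{(k)}>0$. The matrix $M$ does not couple two cores of the same colour, so the problem splits. Each block is nonnegative with positive diagonal, and hence strictly copositive. A linear complementarity problem with a strictly copositive matrix is solvable for every right-hand side [3].

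On the support of $w^{(k)}$ we have $E_pw^{(k)}\le Mw^{(k)}\le e$. The maximum principle on $\Omega_p$ gives $E_pw^{(k)}\le e$ everywhere. Thus $w=s\sum_kw^{(k)}$ satisfies $E_pw\le sc\,e$. It also satisfies $Mw\ge se$, and so $\max_pE_pw\ge e$. □

So far all permitted fill has been kept. In the symmetric case it can be reduced by the approximate partial Cholesky factorization of [7, Section 5], which extends [10]. We use that result in the following form.

> Let $H$ be the Laplacian of a connected weighted graph with $m$ edges and at most $n+1$ vertices, and let $F$ be a proper subset of the vertices. There are an ordering of $F$, vectors $z_k$ ($k\in F$) with $z_k$ vanishing on the vertices of $F$ before $k$, and a Laplacian $H'$ on the remaining vertices, such that
> $$\tfrac12H\preceq\sum_{k\in F}z_kz_k^t+H'\preceq2H .$$
> The $z_k$ and $H'$ have $O(m\log^an)$ nonzero entries in total, where $a$ is an absolute constant.

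By adding a grounded vertex and treating components separately, this applies to any symmetric $H$ with nonpositive off-diagonal entries, nonnegative row sums and $H_{FF}$ positive definite.

**Theorem 6.** *Let $A$ be symmetric, $n\ge2$, and let the covering come from a charge with ratio $\gamma$. For either ordering, with a suitable numbering within the levels, there is an upper triangular $\tilde U$ with entries only in nested positions such that $\tilde B=\tilde U^t\tilde U$ satisfies*

$$4^{-s}A\preceq\tilde B\preceq5\gamma^2s^2(6\gamma^2s^3)^s\,B_S .$$

*The factor has $O_s(\operatorname{nnz}(A)\log^{as}n)$ nonzero entries. For the $f$ ordering, also $4^{-s}B_S\preceq\tilde B$.*

*Proof.* We construct symmetric nonsingular M-matrices $A_t$ on $C_t$ with nonnegative row sums, starting from $A_1=A$. All matrices are extended by zero.

Let $R_t\ge0$ cancel the entries of $A_t$ in positions that are not nested, and put $A_t'=A_t+R_t$. By (3.1), $A_t'\succeq\operatorname{diag}(R_te)\succeq-R_t$. Hence $A_t\preceq2A_t'$.

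Group the nodes of level $t$ into classes $F$ with equal $\pi$. Different classes are not coupled in $A_t'$. Let $H_F$ collect the terms of the form (3.1) of $A_t'$ that involve a node of $F$. It involves only nodes nested with $F$. Apply the quoted result to each $H_F$ independently.

Let $Z_t$ be the sum of the resulting $z_kz_k^t$. Let $A_{t+1}$ be the sum of the $H_F'$ and of the untouched terms. Then

$$\tfrac14A_t\preceq Z_t+A_{t+1}\preceq2A_t' . \tag{5.1}$$

The rank of $Z_t$ is at most the number of nodes of level $t$, so $A_{t+1}$ is nonsingular on $C_{t+1}$. The $z_k^t$ form the rows of $\tilde U$, and $\tilde B=\sum_tZ_t$. Each stage multiplies the number of entries by $O(\log^an)$. Since $A_{s+1}=0$, (5.1) gives $4^{-s}A\preceq\tilde B$.

For the upper bound, let $\mathcal E(S)=S+\sum_p\Psi_pS\Psi_p$. This map is linear and preserves $\preceq$. Lemma 1 and (3.1) give

$$|u|^tR_t|u|\le s^2\,u^t\mathcal E(A_t)u .$$

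Also $u^t\mathcal E(R_t)u\le(1+s\gamma^2)|u|^tR_t|u|$. Hence $\mathcal E(A_t')\preceq3\gamma^2s^3\mathcal E(A_t)$, and by (5.1),

$$\mathcal E(Z_t)+\mathcal E(A_{t+1})\preceq6\gamma^2s^3\,\mathcal E(A_t).$$

Induction gives $\tilde B\preceq(6\gamma^2s^3)^s\mathcal E(A)$. By (3.7), $\mathcal E(A)\preceq5\gamma^2s^2B_S$.

Finally, the symmetric part of the proof of Theorem 3 uses only the pattern and the bound $A\preceq2B$. With $A\preceq4^s\tilde B$ in its place, it gives $\tilde B^{-1}\preceq4^sM$ for the $f$ ordering. □
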